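\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\d{{\rm d}}
\def\<{\langle}
\def\>{\rangle}
\def\A{\mathcal A}
\def\D{\mathcal D}

\begin{document}

\title{\bf Two examinations suffice: limits of pointwise estimation under information operators of finite trace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mixture and interval-censoring models, the information operator for the unknown measure is an integral operator, often of finite trace. We determine how well any model of this kind can estimate the values of a distribution function or cumulative hazard, over a uniform neighborhood of a constant density. Suppose that squared Hellinger distances from the center of the neighborhood are bounded by a quadratic form of finite trace. We show that a single case-2 interval-censoring scheme then does at least as well at every point and every sample size, up to a factor depending only on the trace and an additive term of order $n^{-1/2}$. A series criterion decides which rates can be attained on a set of positive Hausdorff measure. In particular, the points with a root-$n$ rate always form a null set for the gauge $x\log^2(1/x)$. They can have positive measure for $x\log^{\alpha}(1/x)$ when $\alpha>2$, even if the mixture kernel is a polynomial in the latent variable. One examination is not enough, and finite trace cannot be relaxed to the Hilbert--Schmidt property.
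\end{abstract}

\section{Introduction}
In a smooth parametric model, a linear function of the parameter has a finite information bound exactly when its coefficient vector lies in the range of the information matrix. A bound on the trace of that matrix rules out no such function, since a small multiple of the identity has full range. For an infinite-dimensional parameter, a finite trace is a real restriction. A fixed amount of information must be shared among infinitely many directions, and one may ask what the best way of sharing it can achieve.

This question arises from the work of \citet{mao:2020}, who calculated the information operator for a measure $\eta$ under log-likelihoods of the form
\begin{equation}\label{eq:lik}
\log p_{\theta,\eta}=r(\theta)+f\left\{\int g(u;\theta)\d\eta(u)\right\}+L(\log\dot\eta),
\end{equation}
where $\dot\eta$ is the density of $\eta$, the functional $L$ is linear, and $r$, $f$, $g$ and $L$ depend on the data. The operator is a multiplication operator plus an integral operator, and Mao distinguishes two cases.
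\begin{description}
\item[] Category 1: the multiplier is bounded above and away from zero, as in the Cox model with right censoring.
\item[] Category 2: the multiplier vanishes, as it must when $L\equiv0$. Mixture models and the Cox model with interval censoring belong here.
\end{description}
For Category 2, Mao notes that the root-$n$ rate is lost for some features of $\eta$, and suggests that a value $\eta(t)=\eta([0,t])$ is unlikely to be regularly estimable when a mixture kernel is smooth. This leaves open which values must be lost, and by how much.

Most earlier results concern one model at a time. The range criterion of \citet{van:1991} decides whether a given functional has a finite information bound. In a given convex model, a modulus of continuity determines the minimax rate \citep{donoho:1991,polyanskiy:2019}. For $\eta(t)$, the rate is $n^{-1/3}$ with current status data \citep{groeneboom:1992}, and $(n\log n)^{-1/3}$ with two examination times whose density is continuous and positive on the diagonal \citep{birge:1999,groeneboom:2011}. In deconvolution it can be $n^{-1/2}$ if the error density is sufficiently singular \citep{hall:2008,dattner:2011}. The closest results that range over a class of models come from local privacy, where lower bounds rest on factorization norms \citep{edmonds:2020} or on the trace of the Fisher information. By the latter method, \citet{liu:2026} show that the best private mechanism, chosen for each $n$, estimates a distribution function with integrated squared error of order $(\log n)^2/n$.

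In this paper, we describe all the pointwise risk bounds that a model of finite trace can meet, as functions of both $t$ and $n$. The description shows that every such model is matched by interval censoring with two examination times (Theorem \ref{thm:main} and Corollary \ref{cor:dom}). It identifies the sets of points at which regular estimation is possible (Corollary \ref{cor:reg}). It also gives the exact trade-off between a rate and the size of the set on which that rate holds (Theorem \ref{thm:rate}). Under finite trace, Mao's suggestion turns out to be correct at almost every point, with no smoothness needed. It can nevertheless fail on a set of Hausdorff dimension one for a polynomial kernel.

\section{The general comparison}
We fix $\theta$ and drop it from the notation; lower bounds obtained with $\theta$ known also hold when it is unknown. Let $\A$ be the space of bounded measurable functions on $[0,1]$ with integral zero, and write $\bar a(t)=\int_0^ta(u)\d u$. The parameter space is
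\[H=\{\eta_a:\ \d\eta_a=(1+a)\d u,\ a\in\A,\ \|a\|_\infty\le1/2\},\]
so that $\eta_a(t)=t+\bar a(t)$. A model is a family of densities $\{p_\eta:\eta\in H\}$ with respect to a measure $\mu$, not depending on $n$. For $n$ independent observations and $0<t<1$, its minimax risk is
\[R_n(t)=\inf_{\hat\eta}\sup_{\eta\in H}\left[E_\eta\{\hat\eta-\eta(t)\}^2\right]^{1/2}.\]
We use $\<\cdot,\cdot\>$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$.

\begin{condition}[Finite trace]\label{cond:trace}
There is a non-negative definite operator $K$ on $L_2[0,1]$, with trace $\tau<\infty$, such that
\[\int\left(p_{\eta_a}^{1/2}-p_{\eta_0}^{1/2}\right)^2\d\mu\le\<a,Ka\>,\hspace{5mm}\eta_a\in H.\]
\end{condition}

To relate this to \eqref{eq:lik}, let $L\equiv0$ and $\dot f_\eta=\dot f(\int g\d\eta)$. Apart from centering, the information operator has kernel $\int p_\eta\dot f_\eta^2g(u)g(v)\d\mu$. Put $D=\sup_{\eta\in H}p_\eta\dot f_\eta^2$. The mean value theorem bounds $(p_{\eta_a}^{1/2}-p_{\eta_0}^{1/2})^2$ by $D\<g,a\>^2/4$. Hence Condition \ref{cond:trace} holds if $\int D\|g\|^2\d\mu<\infty$, that is, if the trace of the information operator stays finite when $p_\eta\dot f_\eta^2$ is replaced by its envelope. For mixtures no envelope is needed.

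\begin{proposition}\label{prop:mix}
If $p_\eta(x)=\int p(x\mid u)\d\eta(u)$, then Condition \ref{cond:trace} holds with
\[\tau=\int\frac{\int p(x\mid u)^2\d u}{\int p(x\mid u)\d u}\d\mu(x),\]
provided that this is finite. If the data consist of a design variable independent of the latent variable and a response with $N$ possible values, where $N$ may depend on the design variable, then $\tau\le E(N)$.
\end{proposition}
\begin{proof}
The squared Hellinger distance is at most the chi-squared divergence $\int\<p(x\mid\cdot),a\>^2p_{\eta_0}(x)^{-1}\d\mu(x)$, a quadratic form with the stated trace. Given the design variable, a response value with conditional probability $q(u)\le1$ contributes $\int q^2/\int q\le1$.
\end{proof}

Two kinds of mixture will serve as benchmarks. In a \emph{case-2 model}, one observes $\{U,V,1(T\le U),1(T\le V)\}$, where $T\sim\eta$ is independent of the examination times $(U,V)$, which have a density on $\{0<u<v<1\}$. In a \emph{polynomial mixture model}, the sample space is countable, $p(x\mid u)$ is a polynomial in $u$ for each $x$, and the trace in Proposition \ref{prop:mix} is at most $2$. Case-2 models have $\tau\le3$.

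Condition \ref{cond:trace} is used only through the following form of Le Cam's two-point bound.

\begin{lemma}\label{lem:two}
Under Condition \ref{cond:trace}, for all $n\ge1$, $0<t<1$ and $a\in\A$,
\begin{equation}\label{eq:two}
|\bar a(t)|\le6R_n(t)\left\{n^{1/2}\<a,Ka\>^{1/2}+\|a\|_\infty\right\}.
\end{equation}
In particular,
\begin{equation}\label{eq:rootn}
R_n(t)\ge t(1-t)\{n(1+\tau)\}^{-1/2}/7.
\end{equation}
\end{lemma}
\begin{proof}
For $a\ne0$, let $b$ be $a$ divided by twice the expression in braces in \eqref{eq:two}. Then $\eta_b\in H$ and $n\<b,Kb\>\le1/4$, so the laws of the sample under $\eta_b$ and $\eta_0$ are within total variation distance $1/2$. The two mean squared errors of any estimator therefore add up to at least $\bar b(t)^2/4$. Thus $R_n(t)^2\ge\bar b(t)^2/8$, which gives \eqref{eq:two}. For \eqref{eq:rootn}, take $a=1_{(0,t]}-t$.
\end{proof}

Let $\D_j$ be the partition of $(0,1]$ into $4^j$ left-open, right-closed intervals of equal length, and let $\D=\bigcup_{j\ge0}\D_j$. Write $|I|$ for the length of $I$, and $I_j(t)$ for the member of $\D_j$ that contains $t$. The children of $I$ are its four quarters $I^1,\ldots,I^4$, numbered from the left. An \emph{allocation} is a family $w=(w_I)_{I\in\D}$ of non-negative numbers with $\sum_Iw_I\le1$. With the convention $1/0=\infty$, define
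\[S_w(J)=\sum_{I\in\D:\,I\supseteq J}\frac{|I|}{w_I}\quad(J\in\D),\hspace{8mm}
S_w(t)=\lim_{j\to\infty}S_w\{I_j(t)\},\]
and
\begin{equation}\label{eq:rho}
\rho_n(t;w)^2=\inf_{j\ge0}\left[16^{-j}+n^{-1}S_w\{I_j(t)\}\right].
\end{equation}
The two terms in \eqref{eq:rho} are the orders of the squared bias and the variance when $t$ is rounded to level $j$ and a fraction $w_I$ of the subjects is spent on the interval $I$.

The next lemma is the main step. It replaces an arbitrary operator of finite trace by an allocation. The proofs of this lemma and of the two theorems are in the Appendix.

\begin{lemma}\label{lem:key}
Let $K$ be non-negative definite with trace $\tau<\infty$. Call a triple $(t,J,\sigma)$ admissible if $t\in J\in\D$, $\sigma\ge0$, and
\begin{equation}\label{eq:adm}
|\bar a(t)|\le\sigma\<a,Ka\>^{1/2}+|J|\,\|a\|_\infty/4,\hspace{5mm}a\in\A.
\end{equation}
There is an allocation $w$ such that $S_w(J)\le200(1+\tau\sigma^2)$ for every admissible triple.
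\end{lemma}

\begin{theorem}\label{thm:main}
{\rm(a)} For every model satisfying Condition \ref{cond:trace}, there is an allocation $w$ such that
\[\rho_n(t;w)\le96(1+\tau)^{1/2}R_n(t)+15n^{-1/2}\hspace{5mm}(n\ge1,\ 0<t<1).\]
{\rm(b)} For every allocation $w$, there are a case-2 model and a polynomial mixture model in each of which
\[R_n(t)\le11\rho_n(t;w)\hspace{5mm}(n\ge1,\ 0<t<1).\]
\end{theorem}

Combining the two parts gives the comparison in the title.

\begin{corollary}\label{cor:dom}
For every model satisfying Condition \ref{cond:trace}, there is a case-2 model whose minimax risk $R_n^*$ satisfies
\[R_n^*(t)\le C\left\{(1+\tau)^{1/2}R_n(t)+n^{-1/2}\right\}\hspace{5mm}(n\ge1,\ 0<t<1),\]
where $C$ is an absolute constant. In particular, by \eqref{eq:rootn}, $R_n^*(t)=O\{R_n(t)\}$ for every $t\in(0,1)$.
\end{corollary}

\begin{remark}
Several tools in the proofs are borrowed. The sum $\sum_I\{|I|\nu(I)\}^{1/2}$ over a four-adic tree, and its control through non-adjacent children, come from the characterization of almost everywhere convergent orthogonal series by \citet{paszkiewicz:2010} and \citet{bednorz:2013}. With a common $\sigma$ and without the last term of \eqref{eq:adm}, Lemma \ref{lem:key} is essentially a dual form of their estimate. Allowing that term, and letting $\sigma$ vary, is what makes one allocation serve all points and sample sizes. The dual use of the two-point bound follows \citet{polyanskiy:2019}. The estimator in part (b) is a weighted and smoothed version of hierarchical range estimation \citep[see, e.g.,][]{cormode:2019}.
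\end{remark}

Following \citet{mao:2020}, we call a parameter regularly estimable if it has a regular and asymptotically linear estimator. For this notion, only the information operator at $\eta_0$ is needed.

\begin{corollary}\label{cor:reg}
Suppose that the paths $s\mapsto p_{\eta_{sa}}$ $(a\in\A)$ are differentiable in quadratic mean at $s=0$ with scores $Ba$, and that $B^*B$ has trace $\tau<\infty$ on the mean-zero functions. Then there is an allocation $w$ such that $S_w(t)\le200(1+\tau\sigma^2)$ whenever $\eta(t)$ is regularly estimable at $\eta_0$ with asymptotic variance $\sigma^2$.

Conversely, for any allocation $w$, in both models constructed for Theorem \ref{thm:main}(b), $\eta(t)$ is regularly estimable at $\eta_0$ whenever $S_w(t)<\infty$. The estimator can be taken to be unbiased over $H$, with variance at most $108S_w(t)/n$.
\end{corollary}
\begin{proof}
By Le Cam's third lemma, an asymptotically linear estimator with influence function $\psi$ is regular if and only if $\bar a(t)=E_{\eta_0}(\psi Ba)$ for all $a\in\A$. In that case $(t,I_j(t),\sigma)$ is admissible for every $j$, with $K=B^*B$ extended by zero on the constants, and Lemma \ref{lem:key} applies.

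For the converse, the proof of Theorem \ref{thm:main}(b) provides a function $\xi$ of one observation with $E_\eta(\xi)=\eta(t)$ and $E_\eta(\xi^2)\le108S_w(t)$ on $H$. In a mixture, $p_{\eta_{sa}}=(1+sBa)p_{\eta_0}$. Hence $E_{\eta_0}(\xi Ba)=\bar a(t)$, and the sample mean of $\xi$ is regular.
\end{proof}

Thus some model of finite trace makes $\eta(t)$ regularly estimable for all $t$ in a set $E$ if and only if $E\subseteq\{t:S_w(t)<\infty\}$ for some allocation $w$.

We next ask how large such sets can be, and pose the same question for slower rates. A \emph{gauge} is a continuous non-decreasing function $h:(0,1]\to(0,1]$ with $h(0+)=0$, $h(1)=1$, and $h(x)/x$ non-increasing. Let $\mathcal H^h$ be the corresponding Hausdorff outer measure; $h(x)=x$ gives Lebesgue measure. Put
\[b_j=\{4^jh(4^{-j})\}^{-1/2},\hspace{5mm}j_n=\lfloor\log_2n\rfloor,\hspace{5mm}\Psi_n=\sum_{j=0}^{j_n}b_j.\]

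\begin{theorem}\label{thm:rate}
For every gauge $h$ and every sequence $\epsilon_n>0$, the following are equivalent.
\begin{description}
\item[](a) In some model satisfying Condition \ref{cond:trace}, the set $\{t:R_n(t)=O(\epsilon_n)\}$ has positive $\mathcal H^h$-measure.
\item[](b) With the supremum over an empty set taken to be zero,
\begin{equation}\label{eq:series}
\sum_{m=0}^\infty\ \sup_{n:\,2^m\le\Psi_n<2^{m+1}}\frac{\Psi_n^2}{n\epsilon_n^2}<\infty.
\end{equation}
\item[](c) There is a set $E\subseteq(0,1)$ with $\mathcal H^h(E)>0$ such that $\sup_{t\in E}R_n(t)=O(\epsilon_n)$ in some case-2 model and in some polynomial mixture model.
\end{description}
If $h(x)=x$, one may take $E=(0,1)$ in (c).
\end{theorem}

The root-$n$ rate passes the test \eqref{eq:series} exactly when $\sum_jb_j<\infty$. If $\sum_jb_j=\infty$, then $\epsilon_n=n^{-1/2}\Psi_n(1+\log\Psi_n)^\gamma$ passes exactly when $\gamma>1/2$, because the $m$th term of the series is then of order $m^{-2\gamma}$.

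\section{Applications}
\subsection{Mixture models with smooth kernels}\label{sec:smooth}
Let $h_0(x)=x$ and $h_\alpha(x)=x\{1+\alpha^{-1}\log(1/x)\}^\alpha$ for $\alpha>0$. These are gauges, with $b_j$ of order $(1+j)^{-\alpha/2}$. Theorem \ref{thm:rate} gives the following rates on sets of positive $\mathcal H^{h_\alpha}$-measure.
\begin{center}
\begin{tabular}{lll}
\hline
Gauge & Rate & Attainable\\
\hline
$0\le\alpha<2$ & $n^{-1/2}(\log n)^{1-\alpha/2}(\log\log n)^\gamma$ & if and only if $\gamma>1/2$\\
$\alpha=2$ & $n^{-1/2}(\log\log n)(\log\log\log n)^\gamma$ & if and only if $\gamma>1/2$\\
$\alpha>2$ & $n^{-1/2}$ & yes\\
\hline
\end{tabular}
\end{center}
The same threshold governs regular estimation.

\begin{proposition}
Let $h$ be a gauge. If $\sum_jb_j=\infty$, then in every model satisfying the assumptions of Corollary \ref{cor:reg}, the points $t$ at which $\eta(t)$ is regularly estimable at $\eta_0$ form an $\mathcal H^h$-null set. If $\sum_jb_j<\infty$, this set has positive $\mathcal H^h$-measure in some case-2 model and in some polynomial mixture model.
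\end{proposition}
\begin{proof}
By \eqref{eq:rho}, $S_w(t)<\infty$ if and only if $\rho_n(t;w)=O(n^{-1/2})$. Theorems \ref{thm:main} and \ref{thm:rate} therefore show that $\{t:S_w(t)<\infty\}$ has positive $\mathcal H^h$-measure for some $w$ if and only if $\sum_jb_j<\infty$. Now apply Corollary \ref{cor:reg}.
\end{proof}

Taking $h=h_3$ yields a polynomial mixture model in which $\eta(t)$ is regularly estimable on a set of Hausdorff dimension one. The degrees of the polynomials are unbounded. So smoothness of each function $p(x\mid\cdot)$ does not support the suggestion in \citet[\S 3.3]{mao:2020} without some uniformity in $x$. The same example can be realized with interval censoring, although no subject is ever examined at a prescribed $t$.

\subsection{The Cox model under interval censoring}
Let the conditional cumulative hazard be $\int_0^te(u)\d\eta(u)$, where $e(u)=\exp\{\theta^\T Z(u)\}$ and the covariate process $Z$ satisfies $e\le c$ for a constant $c$. A subject is examined at times $U_1<\cdots<U_N$ in $(0,1]$. Suppose that the examinations are independent of the event time given $Z$, that their joint law with $Z$ does not involve $\eta$, and that $E(N)<\infty$.

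Put $U_0=0$ and $G_k=(U_{k-1},U_k]$. Given $Z$ and the examination times, the observed response is distributed as a function of independent Poisson counts with means $\int_{G_k}e\,\d\eta$. The squared Hellinger distance between Poisson laws with means $x$ and $y$ is at most $(x-y)^2/y$. Hence Condition \ref{cond:trace} holds with
\[\<a,Ka\>=E\left\{\sum_{k=1}^N\frac{(\int_{G_k}ea\,\d u)^2}{\int_{G_k}e\,\d u}\right\},\hspace{8mm}\tau\le cE(N).\]
No smoothness of $Z$ or separation of the examination times is required. Corollary \ref{cor:dom} shows that the pointwise rates in any such study can be matched with two examinations and no covariates. By Theorem \ref{thm:rate}, even with $\theta$ known,
\[\limsup_{n\to\infty}\frac{n^{1/2}R_n(t)}{\log n\,(\log\log n)^{1/2}}=\infty\hspace{5mm}\mbox{for almost every }t.\]

\subsection{One examination, and operators of infinite trace}
Neither the number of examinations nor the order of summability of the eigenvalues can be improved. The first part below is the usual cube-root argument. The second is an analog of the root-$n$ deconvolution examples cited in the Introduction.

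\begin{proposition}
{\rm(a)} With current status data and any law of the examination time, $\liminf_nn^{1/3}R_n(t)>0$ for almost every $t$. Hence Corollary \ref{cor:dom} fails with one examination.

{\rm(b)} For every $q>1$, there is a mixture model whose information operator at $\eta_0$ has $q$th-power summable eigenvalues and in which $\sup_tR_n(t)=O(n^{-1/2})$. Hence Corollary \ref{cor:dom} fails if $K$ is only assumed to be Hilbert--Schmidt.
\end{proposition}
\begin{proof}
(a) If the examination time has law $G$, the operator of Proposition \ref{prop:mix} satisfies $\<a,Ka\>=\int_{(0,1)}\bar a(u)^2\{u(1-u)\}^{-1}\d G(u)$ on $\A$. For $a=1_{(t-\delta,t]}-1_{(t,t+\delta]}$, this is $O(\delta^3)$ at every $t$ where $G$ has a finite derivative, hence almost everywhere. Apply \eqref{eq:two} with $\delta=n^{-1/3}$. By \S\ref{sec:smooth}, some models of finite trace have a faster rate at every point.

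(b) Fix $\beta\in(1/q,1)$. Draw a level $j\ge1$ with probability $\pi_j$ proportional to $4^{-\beta j}$, and observe $\{j,I_j(T)\}$. The information operator is $\sum_j\pi_j\Pi_j$, where $\Pi_j$ averages over the members of $\D_j$. On the mean-zero functions its eigenvalues are $4^{-\beta(j-1)}$, with multiplicities $3\cdot4^{j-1}$, and their $q$th powers are summable. Let $\xi=1/\pi_j$ if the observed interval is a sibling of $I_j(t)$ lying to its left, and let $\xi=0$ otherwise. These siblings, over all $j$, partition $(0,t)$. Thus $E_\eta(\xi)=\eta(t)$ and $E_\eta(\xi^2)\le6\sum_j4^{-j}/\pi_j<\infty$. By Theorem \ref{thm:rate}, no case-2 model has the root-$n$ rate at every point.
\end{proof}

\section{Remarks}
The calculation of \citet{mao:2020} can now be followed by one more step. If the multiplier vanishes, integrate the kernel, or its envelope, along the diagonal. If the result is finite, the limits above apply without solving a normal equation.

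Our results concern pointwise risk for a measure on an interval, over a class of bounded densities with no further smoothness. The constants have not been optimized. The examination density in Corollary \ref{cor:dom} depends on the model being matched, is obtained by a non-constructive argument, and may be unbounded. The proof of Lemma \ref{lem:key} uses the order of the line, and we do not know whether a fixed number of examinations per coordinate suffices for bivariate distribution functions.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $s=(t_s,J_s,\sigma_s)$ be admissible. By \eqref{eq:adm}, the linear functional $(K^{1/2}a,a)\mapsto\bar a(t_s)$, defined on a subspace of $L_2\times\A$, is dominated by the seminorm $(x,y)\mapsto\sigma_s\|x\|+|J_s|\,\|y\|_\infty/4$. Extend it by the Hahn--Banach theorem, and represent its restriction to the first factor by $\psi_s\in L_2$. Then
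\begin{equation}\label{eq:split}
\|\psi_s\|\le\sigma_s,\hspace{5mm}\left|\bar a(t_s)-\<\psi_s,K^{1/2}a\>\right|\le|J_s|\,\|a\|_\infty/4\hspace{5mm}(a\in\A).
\end{equation}

Let $\nu$ be a finitely supported probability measure on the admissible triples. Put $\nu_I=\nu\{s:J_s\subseteq I\}$, $v=\int\sigma_s^2\d\nu(s)$, and
\[W=\sum_{I\in\D}(|I|\nu_I)^{1/2},\]
a sum with finitely many non-zero terms. We first show that
\begin{equation}\label{eq:W}
W^2\le200(1+\tau v).
\end{equation}

For $I\in\D$ and $i=1,2$, let $a_{Ii}=1_{I^i}-1_{I^{i+2}}$. These functions belong to $\A$, are mutually orthogonal, and have squared norm $|I|/2$. Hence the numbers $k_{Ii}=2\<a_{Ii},Ka_{Ii}\>/|I|$ add up to at most $\tau$. Let $(G,G')=(I^2,I^4)$ if $i=1$, and $(G,G')=(I^3,I^1)$ if $i=2$. In both cases $\bar a_{Ii}$ equals $|I|/4$ on $G$ and $0$ on $G'$. Put $m_{Ii}=\min(\nu_G,\nu_{G'})$. When $m_{Ii}>0$, define
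\[\phi_{Ii}(s)=\frac{1(J_s\subseteq G)}{\nu_G}-\frac{1(J_s\subseteq G')}{\nu_{G'}}.\]
Then $\int\phi_{Ii}\d\nu=0$, $\int|\phi_{Ii}|\d\nu=2$ and $\int\phi_{Ii}^2\d\nu\le2/m_{Ii}$. The $\phi_{Ii}$ are orthogonal in $L_2(\nu)$, because of any two of them, one is constant on the support of the other.

We have $\int\phi_{Ii}(s)\bar a_{Ii}(t_s)\d\nu(s)=|I|/4$. On the support of $\phi_{Ii}$, the error in \eqref{eq:split} for $a=a_{Ii}$ is at most $|I|/16$. Therefore
\[\left\<\int\phi_{Ii}(s)\psi_s\,\d\nu(s),\ K^{1/2}a_{Ii}\right\>\ge\frac{|I|}4-\frac{2|I|}{16}=\frac{|I|}8.\]
Write $y_{Ii}=(\int\phi_{Ii}^2\d\nu)^{-1/2}\int\phi_{Ii}(s)\psi_s\,\d\nu(s)$. The left side is at most $(2/m_{Ii})^{1/2}\|y_{Ii}\|(k_{Ii}|I|/2)^{1/2}$, so $(|I|m_{Ii})^{1/2}\le8k_{Ii}^{1/2}\|y_{Ii}\|$. Bessel's inequality, applied to each coordinate of $\psi_s$ in an orthonormal basis, gives $\sum\|y_{Ii}\|^2\le v$. By the Cauchy--Schwarz inequality,
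\begin{equation}\label{eq:light}
\sum_{I,i}(|I|m_{Ii})^{1/2}\le8(\tau v)^{1/2}.
\end{equation}

The four children of $I$ form the two pairs $(G,G')$. The heavier members of these pairs have total mass at most $\nu_I$, and the lighter members have masses $m_{I1}$ and $m_{I2}$. Thus
\[\sum_{l=1}^4(|I^l|\nu_{I^l})^{1/2}\le\frac{|I|^{1/2}}2\left\{(2\nu_I)^{1/2}+m_{I1}^{1/2}+m_{I2}^{1/2}\right\}.\]
Summing over $I$ and using \eqref{eq:light} gives $W-1\le2^{-1/2}W+4(\tau v)^{1/2}$. Hence $W^2\le17(2+2^{1/2})^2(1+\tau v)$, which proves \eqref{eq:W}.

Put $x_s=200(1+\tau\sigma_s^2)$. The allocation $w_I=(|I|\nu_I)^{1/2}/W$ satisfies
\begin{equation}\label{eq:avg}
\int S_w(J_s)\d\nu(s)=\sum_{I:\,\nu_I>0}\frac{|I|\nu_I}{w_I}=W^2\le\int x_s\d\nu(s).
\end{equation}
It remains to remove the dependence on $\nu$. The allocations form a convex set that is compact in the product topology, and $w\mapsto S_w(J)$ is convex and lower semicontinuous. For a finite family $\mathcal S$ of admissible triples, the set
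\[\mathcal C=\{z\in\mathbb R^{\mathcal S}:\mbox{some allocation }w\mbox{ has }S_w(J_s)\le z_s\mbox{ for all }s\in\mathcal S\}\]
is therefore closed and convex. It is non-empty and is preserved by increasing any coordinate. If $(x_s)\notin\mathcal C$, strict separation gives a probability measure $\nu$ on $\mathcal S$ with $\int x\,\d\nu<\inf_{z\in\mathcal C}\int z\,\d\nu$. Mix the allocation in \eqref{eq:avg} with a proportion $\delta$ of a strictly positive allocation, so that every $S_w(J_s)$ becomes finite. This gives $z\in\mathcal C$ with $\int z\,\d\nu\le(1-\delta)^{-1}\int x\,\d\nu$, a contradiction for small $\delta$.

The closed sets $\{w:S_w(J_s)\le x_s\}$ thus have the finite intersection property. By compactness, they have a common member.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Take $w$ from Lemma \ref{lem:key}. Fix $n$ and $t$, and write $R=R_n(t)$, which is positive by \eqref{eq:rootn}. If $24R\le1$, choose $j\ge0$ with $24R\le4^{-j}<96R$. By \eqref{eq:two}, the triple $(t,I_j(t),6n^{1/2}R)$ is admissible. Hence
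\[\rho_n(t;w)^2\le96^2R^2+200n^{-1}(1+36n\tau R^2)\le96^2(1+\tau)R^2+200/n.\]
If $24R>1$, use the triple $(1,(0,1],0)$, which is admissible because $\bar a(1)=0$. Taking $j=0$ in \eqref{eq:rho} gives $\rho_n(t;w)^2\le1+200/n\le24^2R^2+200/n$. The assertion follows in both cases.

(b) Increasing the weight of $(0,1]$ if necessary, assume that $\sum_Iw_I=1$. For each $J=(c,d]\in\D$, we construct two expansions of the form
\begin{equation}\label{eq:expand}
1_J=\sum_{k=0}^\infty e_kq_{Jk}\ \mbox{ in }L_1,\hspace{5mm}e_k=\pm1,\hspace{3mm}0\le q_{Jk}\le1,\hspace{3mm}\int q_{Jk}\d u\le2^{1-k}|J|.
\end{equation}

For the first, let $\zeta_l-c$ and $d-\zeta_l'$ $(l\ge1)$ be independent and uniform on $(4^{-l}|J|/2,\,4^{-l}|J|)$. Define the pair $(U_{Jk},V_{Jk})$ to be $(\zeta_1,\zeta_1')$ for $k=0$, $(\zeta_{l+1},\zeta_l)$ for $k=2l-1$, and $(\zeta_l',\zeta_{l+1}')$ for $k=2l$. Each pair has a joint density. The intervals $(U_{Jk},V_{Jk}]$ partition $(c,d)$, and the $k$th has length at most $2^{-k}|J|$. So \eqref{eq:expand} holds with $q_{Jk}(u)={\rm pr}(U_{Jk}<u\le V_{Jk})$ and $e_k=1$.

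For the second, choose polynomials $Q_l$ $(l\ge1)$ mapping $[0,1]$ into itself with $\int|Q_l-1_J|\le4^{-l}|J|$. Bernstein polynomials of continuous approximations to $1_J$ will do. Put
\[q_{J0}=Q_1,\hspace{5mm}q_{J,2l-1}=Q_{l+1}(1-Q_l),\hspace{5mm}q_{J,2l}=Q_l(1-Q_{l+1}),\]
with $e_0=e_{2l-1}=1$ and $e_{2l}=-1$. The series telescopes to $1_J$. Both products are bounded by $|Q_l-1_J|+|Q_{l+1}-1_J|$, so \eqref{eq:expand} holds again.

Independently of $T\sim\eta$, draw a label $(J,k)$ with probability $\pi_{Jk}=w_I(2/3)^k/12$, where $J\ne(0,1]$ and $I$ is the parent of $J$. In the first construction, draw $(U,V)$ from the law of $(U_{Jk},V_{Jk})$ and set $Y=1(U<T\le V)$. In the second, draw a binary $Y$ with success probability $q_{Jk}(T)$. The observation $(J,k,Y)$ in the second construction is a polynomial mixture model, since $\tau\le2$ by Proposition \ref{prop:mix}.

Suppose that the parent $I$ of $J$ has $w_I>0$. Let $\xi_J=e_kY/\pi_{Jk}$ when the label is $(J,k)$ for some $k$, and let $\xi_J=0$ otherwise. In both constructions, \eqref{eq:expand} and $\dot\eta\le3/2$ give
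\[E_\eta(\xi_J)=\eta(J),\hspace{5mm}E_\eta(\xi_J^2)=\sum_k\frac{\int q_{Jk}\d\eta}{\pi_{Jk}}\le\frac{36|J|}{w_I}\sum_k(3/4)^k=\frac{36|I|}{w_I}.\]
Fix $j$ with $S_w\{I_j(t)\}<\infty$. Let $\xi$ be the sum of the $\xi_J$ over the siblings $J$ to the left of $I_i(t)$, for $1\le i\le j$. There are at most three for each $i$, and together they partition the part of $(0,1]$ to the left of $I_j(t)$. At most one $\xi_J$ is non-zero, so
\[|E_\eta(\xi)-\eta(t)|\le(3/2)4^{-j},\hspace{5mm}E_\eta(\xi^2)\le108S_w\{I_j(t)\}.\]
If $S_w(t)<\infty$, we may also take $j=\infty$, and then $\xi$ is unbiased with $E_\eta(\xi^2)\le108S_w(t)$.

In the case-2 model the label is not observed. Its conditional law given the data depends only on $(U,V)$ and not on $\eta$, so we replace $\xi$ by its conditional expectation given the data. This preserves the mean and does not increase the second moment. Taking sample means and the infimum over $j$ gives $R_n(t)^2\le108\rho_n(t;w)^2$.
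\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Write $\Phi(j)=\sum_{i=0}^jb_i$ and $\mathcal N_m=\{n:2^m\le\Psi_n<2^{m+1}\}$, and let $c_m$ be the $m$th term of \eqref{eq:series}. Note that $1=b_0\ge b_1\ge\cdots>0$. By Proposition \ref{prop:mix}, (c) implies (a).

Suppose that (a) holds. By \eqref{eq:rootn}, $n\epsilon_n^2$ is bounded away from zero, so every $c_m$ is finite. If $\Phi$ is bounded, only finitely many $\mathcal N_m$ are non-empty, and (b) follows. Assume therefore that $\Phi(j)\to\infty$.

Take $w$ from Theorem \ref{thm:main}(a). For some integer $M$, the Borel set
\[E_M=\{t:\rho_n(t;w)\le M\epsilon_n\mbox{ for all }n\}\]
has positive $\mathcal H^h$-measure. Frostman's lemma \citep[Ch.~II]{carleson:1967} states that such a set carries a probability measure $\nu$ with $\nu(I)\le C_0h(|I|)$ for all intervals $I$ and some constant $C_0$. Consequently,
\[\sum_{I\in\D_j}\{|I|\nu(I)\}^{1/2}\ge C_0^{-1/2}b_j\sum_{I\in\D_j}\nu(I)=C_0^{-1/2}b_j.\]
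Let $\ell_m$ be the least $j$ with $\Phi(j)\ge2^m$. For $m\ge2$, let $\omega_m$ be the total weight that $w$ gives to the levels $\ell_{m-1}<j\le\ell_m$. Then $\sum_m\omega_m\le1$. The $b_j$ on these levels add up to at least $2^m-2^{m-1}-1\ge2^{m-2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:block}
4^{m-2}\le C_0\,\omega_m\int S_w\{I_{\ell_m}(t)\}\d\nu(t)
\end{equation}
whenever the integral is finite.

Let $n\in\mathcal N_m$. Since $\Psi_n\le j_n+1$, we have $n\ge2^{2^m-1}$. If $\epsilon_n>n^{-1/4}$, then
\begin{equation}\label{eq:slow}
\Psi_n^2/(n\epsilon_n^2)\le4^{m+1}2^{-(2^m-1)/2}.
\end{equation}
Suppose instead that $\epsilon_n\le n^{-1/4}$. For each $t\in E_M$ there is a $j$ with
\[16^{-j}+n^{-1}S_w\{I_j(t)\}\le2M^2\epsilon_n^2.\]
In particular $16^{-j}\le2M^2n^{-1/2}$, so $j+1\ge(j_n+1)/16$ once $m$ exceeds a bound depending only on $M$. As the $b_i$ are non-increasing, $\Phi(j)\ge\Psi_n/16\ge2^{m-4}$, that is, $j\ge\ell_{m-4}$. Thus $S_w\{I_{\ell_{m-4}}(t)\}\le2M^2n\epsilon_n^2$ on $E_M$, and \eqref{eq:block} gives
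\begin{equation}\label{eq:fast}
\Psi_n^2/(n\epsilon_n^2)\le2\cdot4^7C_0M^2\omega_{m-4}.
\end{equation}
The right sides of \eqref{eq:slow} and \eqref{eq:fast} are summable in $m$, which proves (b).

Finally, suppose that (b) holds, and put $c=\sum_mc_m\in(0,\infty)$. Let $N_j$ be the largest power of two not exceeding $1/h(4^{-j})$. The properties of $h$ imply that $N_0=1$, $N_{j+1}/N_j\in\{1,2,4\}$ and $N_j\to\infty$. Retain $(0,1]$, and retain the leftmost $N_{j+1}/N_j$ children of each retained member of $\D_j$. Let $E$ be the set of $t\in(0,1)$ for which every $I_j(t)$ is retained. If $h(x)=x$, then $E=(0,1)$.

The probability measure obtained by splitting mass equally among retained children has no atoms, and is therefore carried by $E$. It gives mass at most $1/N_j\le2h(4^{-j})$ to each member of $\D_j$. An interval of length $x\in(4^{-j-1},4^{-j}]$ thus has mass at most $4h(4^{-j})\le16h(x)$. Summing over any cover of $E$ shows that $\mathcal H^h(E)>0$.

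Define $w_I^{(m)}=2^{-m-1}b_j/N_j$ if $I$ is a retained member of $\D_j$ and $\Phi(j)<2^{m+1}$, and $w_I^{(m)}=0$ otherwise. Each $w^{(m)}$ is an allocation, and so is $w=\sum_m(c_m/c)w^{(m)}$. For $n\in\mathcal N_m$ and $t\in E$, the bound $4^{-j}N_j\le b_j^2$ gives
\[S_w\{I_{j_n}(t)\}\le\frac{2^{m+1}c}{c_m}\sum_{j=0}^{j_n}\frac{4^{-j}N_j}{b_j}\le\frac{2c\Psi_n^2}{c_m}\le2cn\epsilon_n^2.\]
Also $16^{-j_n}\le1/n\le c\epsilon_n^2$. Hence $\rho_n(t;w)^2\le3c\epsilon_n^2$ for all $n$ and all $t\in E$, and Theorem \ref{thm:main}(b) gives (c).
\end{proof}

\end{document}
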